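# The Worst-Case Optimal Quantum Filter of Each Dimension for Generic Systems under Perfect Homodyne Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum projection filter of Gao, Zhang & Petersen (2020) is optimized over an infinitesimal time step, on a submanifold chosen in advance. This work treats the global design problem for the worst-case error over measurement records. We minimize over all manifolds of dimension at most $m$ and all smooth filter equations on them that are solvable for every piecewise linear record. The system has $n$ levels and one homodyne channel, and satisfies a controllability assumption that holds for almost every Hamiltonian and coupling operator. Under perfect detection, the least worst-case squared Hilbert–Schmidt error at any fixed time is exactly $1-1/q$, where the integer $q$ is an explicit function of $m$, $n$ and the rank of the initial state. We construct a filter that attains it. Under imperfect detection, every filter with fewer than the full $n^2-1$ equations has worst-case error above $1-2/n$, while ignoring the record guarantees $1-1/n$. The key step shows that every filter of dimension $m$ is blind to a closed subgroup of $GL(n,\mathbb C)$ of codimension at most $m$.

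**Keywords.** Quantum filters; quantum projection filters; minimax model reduction; Lie groups; covering dimension.

## 1 Introduction

A continuously monitored quantum system is tracked by its quantum filter, a stochastic differential equation (SDE) for the conditional density matrix (Belavkin, 1992; Bouten et al., 2007). For an $n$-level system this equation has $n^2-1$ real components, which is often too many for real-time feedback. One therefore wants to know what accuracy can be guaranteed with $m$ equations, and which $m$ equations should be used.

Projection filters offer one design method. They were introduced for classical systems by Brigo et al. (1998) and for quantum systems by van Handel & Mabuchi (2005). Gao et al. (2019) projected the quantum filter onto an exponential family, and Ramadan et al. (2023) extended this to imperfect detection. Following Armstrong et al. (2019), Gao et al. (2020) chose the filter coefficients to minimize a truncated stochastic Taylor expansion of the error. That optimality is local in time and relative to a given submanifold. They left the error analysis and the choice of submanifold as open problems.

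More is known about exact reduction. Amini & Gough (2018) introduced the estimation Lie algebra of a quantum filter. Sarlette et al. (2025) found exact low-dimensional solutions for several models, and Grigoletto et al. (2025) constructed minimal linear filters. Emerson (2026) bounded the dimension of exact nonlinear realizations from below by the rank of a response operator. These results do not determine the best accuracy of a nonlinear filter that is too small to be exact.

In this paper we determine that accuracy under perfect detection, and bound it closely under imperfect detection. The criterion is the squared Hilbert–Schmidt error at a fixed time, in the worst case over records. We allow every smooth filter that is solvable for all piecewise linear records. The system has one homodyne channel and satisfies Assumption 2.1, which holds for almost every system but excludes nondemolition models. The results are as follows.

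- **Perfect detection** (Theorem 4.1). For every dimension $m$ and every initial state, we give the optimal error and an optimal filter. For a pure initial state, $2n-2$ equations give an exact filter, and no smaller filter has a better guarantee than the constant estimate $I/n$. For mixed initial states there can be intermediate levels of accuracy.
- **Imperfect detection** (Theorem 4.2). Removing a single one of the $n^2-1$ equations raises the optimal error from $0$ to a value in $(1-2/n,\,1-1/n]$.
- **Typical records** (Corollary 4.3). Consider a time-invariant filter on a compact manifold with $m<2n-2$, or with $m<n^2-1$ under imperfect detection. Errors arbitrarily close to $1-1/n$ or $1-2/n$, respectively, or larger, then occur with positive frequency along almost every record. We do not estimate this frequency, which may be very small.

The proofs draw on three classical ideas. Exact realizations of systems on Lie groups live on coset spaces (Brockett, 1972). Topology limits the accuracy of continuous low-dimensional encodings (DeVore et al., 1989). Bilinear systems can be controlled by amplifying their drift (Jurdjevic & Kupka, 1981). The new step is Theorem 3.1, which extracts a coset structure from an arbitrary *approximate* filter.

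**Notation.** We write $\mathrm i=\sqrt{-1}$ and $\|X\|_F^2=\operatorname{Tr}(X^\dagger X)$. Throughout, $n\ge2$, $\mathbb A$ is the space of Hermitian $n\times n$ matrices, $\mathbb D\subset\mathbb A$ is the set of states (density matrices), and $G=GL(n,\mathbb C)$. For a matrix $S$, put
$$\mathcal A_S(X)=SXS^\dagger,\qquad \mathcal Z_S(X)=SX+XS^\dagger .$$
An invertible positive linear map $\Lambda$ on $\mathbb A$ acts on states by $\Lambda\cdot\rho=\Lambda(\rho)/\operatorname{Tr}\Lambda(\rho)$, and $S\cdot\rho$ means $\mathcal A_S\cdot\rho$. Projections are orthogonal, and $P^\perp=I-P$. Dimensions of manifolds and Lie algebras are real, and those of subspaces of $\mathbb C^n$ are complex.

## 2 The Quantum Filter and Its Reduced Filters

Let $H$ be the Hamiltonian, $L$ the coupling operator, $\eta\in(0,1]$ the detector efficiency and $\rho_0$ the initial state. Given the record $Y$, the conditional state is $\rho_t=\bar\rho_t/\operatorname{Tr}\bar\rho_t$, where $\bar\rho_0=\rho_0$ and
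$$
d\bar\rho_t=\mathcal K(\bar\rho_t)\,dt+\sqrt\eta\,\mathcal Z_L(\bar\rho_t)\circ dY_t, \tag{1}
$$
$$
\mathcal K=\mathcal Z_K+(1-\eta)\mathcal A_L,\qquad K=-\mathrm iH-\tfrac12L^\dagger L-\tfrac\eta2L^2 .
$$
See Ramadan et al. (2023). The case $\eta=1$ is the model of Gao et al. (2020).

An *input* is a real step function $u$ on a bounded interval. It represents the piecewise linear record $dY_t=u(t)dt$. For such a record, (1) is a linear ordinary differential equation. Its propagator $\Phi_u$ is invertible and positive, and we write $\rho_t^u$ for the normalized solution. Fix a horizon $T>0$.

**Definition 2.1.** A *filter of dimension $m$* consists of a smooth $m$-dimensional manifold $M$, an initial point $\theta_0$, an equation
$$
d\theta_t=f(t,\theta_t)\,dt+g(t,\theta_t)\circ dY_t \tag{2}
$$
with smooth vector fields $f,g$, and a continuous readout $\hat\rho:M\to\mathbb D$. We require (2) to have a solution $\theta^u$ on $[0,T]$ for every input $u$. The *worst-case error* of the filter is
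$$
\mathcal E=\sup_u\|\rho_T^u-\hat\rho(\theta_T^u)\|_F^2 .
$$

A smooth projection filter with a normalized readout has this form, unless it breaks down on some input. The constant estimate $I/n$ is a filter of dimension $0$ with $\mathcal E\le1-1/n$.

**Remark 2.1.** On $[0,T]$, the physical law of $Y$ is equivalent to Wiener measure. Apply the support theorem of Stroock & Varadhan (1972) after cutting off the coefficients outside a neighbourhood of the path $(\rho^u,\theta^u)$. It shows that the stochastic solution stays in any given neighbourhood of that path with positive probability. Hence every error level below $\mathcal E$ is exceeded with positive probability.

Call an invertible linear map on $\mathbb A$ *instantaneous* if it is a limit of maps $c_j\Phi_{u_j}$, where $c_j>0$ and the durations of the $u_j$ tend to zero. Products and invertible limits of instantaneous maps are instantaneous. For example, a pulse of height $v/(\sqrt\eta\,h)$ and duration $h$ has propagator
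$$
\exp(h\mathcal K+v\mathcal Z_L)\longrightarrow\mathcal A_{e^{vL}}\qquad(h\to0), \tag{3}
$$
and the convergence is uniform for bounded $v\in\mathbb R$.

**Assumption 2.1.** The map $\mathcal A_S$ is instantaneous for every $S\in G$.

This assumption forces $L$ to be nonscalar, since otherwise every instantaneous map is scalar.

**Theorem 2.1.** *Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $L$. Assumption 2.1 holds in each of the following cases.*

*(a) The numbers $\operatorname{Re}(\lambda_a-\lambda_b)$, over ordered pairs $a\ne b$, are distinct. The numbers $\operatorname{Im}\lambda_a$ are distinct. In an eigenbasis of $L$, all off-diagonal entries of $K$ are nonzero.*

*(b) $n\ge3$, $L=L^\dagger$, and the differences $\lambda_a-\lambda_b$, over ordered pairs $a\neq b$, are distinct. In an orthonormal eigenbasis of $L$, all off-diagonal entries of $H$ are nonzero and $\operatorname{Re}(H_{12}H_{23}H_{31})\neq0$.*

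*(c) $\eta=1$, $L=L^\dagger$, and $L^2$ is scalar. The matrices $\mathrm iH$ and $\mathrm iL$ are traceless and generate $\mathfrak{su}(n)$, and $\operatorname{Tr}(HL)\ne0$.*

*For each $\eta$, condition (a) holds for Lebesgue almost every pair $(H,L)$. For $n\ge 3$, condition (b) holds for almost every Hermitian pair.*

*Proof.* See Appendix.

Case (c) applies to a network of spins monitored through one Pauli operator. Its Lie algebra condition is the usual controllability condition for a closed system.

## 3 Confusable States and the Blind Subgroup

In this section Assumption 2.1 holds and a filter of dimension $m$ is fixed. We study the sets of states that this filter cannot tell apart.

**Definition 3.1.** A tuple of states $(\rho_1,\dots,\rho_p)$ is *confusable* if, for every $\epsilon>0$, there are a positive time $t\in(T-\epsilon,T)$ and inputs $u_1,\dots,u_p$ on $[0,t]$ such that
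$$
\theta_t^{u_1}=\dots=\theta_t^{u_p},\qquad \|\rho_t^{u_i}-\rho_i\|_F<\epsilon\quad(i=1,\dots,p).
$$
A set of states is confusable if every finite tuple from it is confusable.

**Lemma 3.1.**

*(i) A limit of confusable $p$-tuples is confusable.*

*(ii) If $A$ is confusable and $\Lambda$ is instantaneous, then $\Lambda\cdot A$ is confusable.*

*(iii) The single state $\rho_T^0$, produced by the zero input, is confusable.*

*(iv) For a confusable tuple, the displayed conditions in Definition 3.1 can also be met with $t=T$.*

*Proof.* Parts (i) and (iii) follow directly from the definition.

For (ii), write $\Lambda=\lim c_j\Phi_{w_j}$ with durations tending to zero. Fix a tuple from $A$ and $\epsilon>0$. There is $\epsilon'\le\epsilon$ such that, for all large $j$,
$$\|\rho-\rho_i\|_F<\epsilon'\quad\Longrightarrow\quad\|\Phi_{w_j}\cdot\rho-\Lambda\cdot\rho_i\|_F<\epsilon .$$
Take $t$ and $u_1,\dots,u_p$ for the tolerance $\epsilon'$. Append the same $w_j$ to each $u_i$, with $j$ large and the duration less than $T-t$. The filter states remain equal, by uniqueness of solutions of (2).

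For (iv), append the zero input on $[t,T]$. Its propagator tends to the identity as $t\to T$. ∎

Let $q^*$ be the largest size of a confusable set of mutually orthogonal pure states. For orthonormal $x_1,\dots,x_q$, the average of $\|x_ix_i^\dagger-X\|_F^2$ is minimized at $X=\frac1q\sum_i x_ix_i^\dagger$, where it equals $1-1/q$. Lemma 3.1(iv) therefore gives
$$
\mathcal E\ge1-1/q^* . \tag{4}
$$

The main tool for bounding $q^*$ is the following result.

**Theorem 3.1 (blind subgroup).** *Under Assumption 2.1, every confusable set of a filter of dimension $m$ is contained in a closed confusable set $A$ whose stabilizer*
$$
\Gamma=\{S\in G:\ S\cdot A=A\}
$$
*is a closed subgroup of codimension at most $m$ in $G$.*

*Proof.* Confusability is a condition on finite subsets. By Zorn's lemma, the given set lies in a maximal confusable set $A$. By Lemma 3.1(i), $A$ is closed. Hence $\Gamma$ is a closed subgroup, and its Lie algebra $\mathfrak h$ contains $\mathbb CI$. Applying Lemma 3.1(ii) to $S$ and $S^{-1}$ shows that each translate $S\cdot A$ is also maximal confusable. Suppose that $\Gamma$ has codimension greater than $m$.

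*Step 1: a cube transverse to $\Gamma$.* The real span of $\mathbb CI$ and the conjugates of $L$ is an ideal of the real Lie algebra $\mathfrak{gl}(n,\mathbb C)$. This ideal is the whole algebra, because $L$ is nonscalar and $\mathfrak{sl}(n,\mathbb C)$ is simple over $\mathbb R$. We can therefore choose conjugates $X_i=R_iLR_i^{-1}$, $1\le i\le m+1$, that are linearly independent over $\mathbb R$ modulo $\mathfrak h$. Put
$$
S(v)=e^{v_{m+1}X_{m+1}}\cdots e^{v_1X_1}.
$$
The map $v\mapsto S(v)\Gamma$ is an immersion at $0$, so it is injective on a small cube $C=[-c,c]^{m+1}$. Let $Z\subset C\times C$ be the compact set of pairs of points lying on opposite faces.

*Step 2: every continuous map $\varphi:C\to M$ identifies a pair in $Z$.* Lebesgue's covering theorem states that if finitely many open sets cover $C$, and none meets two opposite faces, then some point lies in at least $m+2$ of them (Hurewicz & Wallman, 1941).

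Suppose that $\varphi$ identifies no pair in $Z$. Then every point of $\varphi(C)$ has a neighbourhood whose preimage meets no two opposite faces. The compact set $\varphi(C)\subset M$ has covering dimension at most $m$. So these neighbourhoods have a finite open refinement in which each point of $\varphi(C)$ lies in at most $m+1$ sets. The preimages of these sets contradict Lebesgue's theorem.

*Step 3: finite subsets of $A$.* For a nonempty finite set $B=\{\rho_1,\dots,\rho_p\}\subset A$, define
$$
Z_B=\{(v,v')\in Z:\ S(v)\cdot B\,\cup\,S(v')\cdot B\text{ is confusable}\}.
$$
This set is closed by Lemma 3.1(i). We show that it is nonempty.

For each $j$, apply Definition 3.1 to $B$ with $\epsilon=1/j$. This gives a time $t_j<T$ and inputs $u_{j1},\dots,u_{jp}$ that lead to a common filter state. Next, concatenate fixed inputs approximating $\mathcal A_{R_i^{\pm1}}$ with the pulses (3). We obtain inputs $w_j(v)$, $v\in C$, with three properties:

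- Their switching times do not depend on $v$, and their common duration is less than $T-t_j$.
- Their values depend continuously on $v$.
- A positive multiple of $\Phi_{w_j(v)}$ is within $1/j$ of $\mathcal A_{S(v)}$, uniformly in $v$.

The filter state reached by $u_{ji}$ followed by $w_j(v)$ does not depend on $i$ and is continuous in $v$. By Step 2, it takes the same value at some pair $(v_j,v_j')\in Z$. We thus have $2p$ inputs with a common final filter state.

Along a subsequence, $(v_j,v'_j)\to(v,v')\in Z$. The corresponding $2p$ quantum states converge to $S(v)\cdot\rho_i$ and $S(v')\cdot\rho_i$, and the final times tend to $T$ from below. Hence $(v,v')\in Z_B$.

*Step 4: maximality.* We have $Z_{B\cup B'}\subset Z_B\cap Z_{B'}$. By compactness, some pair $(v,v')$ lies in every $Z_B$. Then $S(v)\cdot A\cup S(v')\cdot A$ is confusable. Both sets in this union are maximal, so they are equal. This gives $S(v)\Gamma=S(v')\Gamma$ with $v\ne v'$, contradicting Step 1. ∎

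**Remark 3.1.** For $\eta=1$ one has $\rho_t=V_t\cdot\rho_0$, where
$$
dV_t=KV_t\,dt+LV_t\circ dY_t,\qquad V_0=I. \tag{5}
$$
The state $\rho_0$ is confusable by Lemma 3.1(ii) and (iii). Apply Theorem 3.1 to it. The coset $V_t\Gamma$ then obeys a closed equation on $G/\Gamma$, which has dimension at most $m$. This coset locates $\rho_t$ within the set $V_t\Gamma\cdot\rho_0$, and every such set is confusable for the original filter. In the worst case, therefore, an arbitrary filter knows no more than an exact equation on a homogeneous space of no greater dimension.

We now show that a large subgroup produces many orthogonal states.

**Lemma 3.2.** *Let $\mathfrak h\subset\mathfrak{gl}(N,\mathbb C)$ be a real Lie subalgebra with $\dim\mathfrak h\ge N^2+2$. Then there is $X\in\mathfrak h$ such that $e^{tX}/\|e^{tX}\|_F$ converges to a matrix of rank one as $t\to\infty$.*

*Proof.* See Appendix.

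Let $A$ be a nonempty set of states on a finite-dimensional Hilbert space $E$. Define $\tau(A)$ as the largest $q$ for which some sequence of tuples
$$(S_j\cdot\rho_{j1},\dots,S_j\cdot\rho_{jq}),\qquad S_j\in GL(E),\quad \rho_{ji}\in A,$$
converges to $q$ mutually orthogonal pure states. Taking the closure of $A$ does not change $\tau(A)$. Also $\tau(A)\ge1$, because $(xx^\dagger+\epsilon I)\cdot\rho\to xx^\dagger$ as $\epsilon\downarrow0$ for every unit vector $x$ with $x^\dagger\rho x>0$.

**Lemma 3.3.** *Let $\dim E=N$ and let $\mathfrak h\subset\mathfrak{gl}(E)$ be a real Lie subalgebra. Suppose that the ranges of the states in $A$ span $E$, and that $e^X\cdot A=A$ for all $X\in\mathfrak h$. Then either $\tau(A)=N$ or*
$$
\dim\mathfrak h\le N^2+1+(\tau(A)-1)^2. \tag{6}
$$

*Proof.* We use induction on $N$, and may take $A$ closed. There is nothing to prove if $\dim\mathfrak h\le N^2+1$, which includes the case $N=1$.

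Otherwise, Lemma 3.2 gives $X\in\mathfrak h$ with normalized limit $xy^\dagger$, where $x$ and $y$ are unit vectors. Since the ranges span $E$, some $\rho\in A$ has $y^\dagger\rho y>0$. Then $e^{tX}\cdot\rho\to xx^\dagger$, so $A$ contains a pure state.

Let $F$ be the span of the pure states in $A$, let $r=\dim F\ge1$, and let $P$ project onto $F$. The subspace $F$ is $\mathfrak h$-invariant. Choose $r$ linearly independent pure states in $A$, and $R\in GL(F)$ that makes them orthogonal. If $F=E$, this shows that $\tau(A)=N$.

Suppose that $F\ne E$. Compression to $F^\perp$ maps $\mathfrak h$ onto a Lie algebra $\mathfrak h'$. Its kernel consists of matrices with range in $F$, so
$$\dim\mathfrak h\le 2rN+\dim\mathfrak h'.$$
Let $A'$ consist of the normalizations of the nonzero matrices $P^\perp\rho P^\perp$, $\rho\in A$. Since $P^\perp e^X=P^\perp e^XP^\perp$ for $X\in\mathfrak h$, the pair $(\mathfrak h',A')$ satisfies the hypotheses on $F^\perp$.

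For $S'\in GL(F^\perp)$, consider $\epsilon R\oplus S'$ as $\epsilon\downarrow0$. It sends the $r$ chosen pure states to fixed orthogonal pure states in $F$. If $\rho\in A$ has normalized compression $\rho'\in A'$, the image of $\rho$ tends to $S'\cdot\rho'$. Consequently
$$\tau(A)\ge r+\tau(A').$$
If $\tau(A')=N-r$, then $\tau(A)=N$. Otherwise the induction hypothesis gives
$$
\begin{aligned}
\dim\mathfrak h&\le2rN+(N-r)^2+1+(\tau(A')-1)^2\\
&=N^2+1+r^2+(\tau(A')-1)^2\\
&\le N^2+1+(\tau(A)-1)^2 . \qquad ∎
\end{aligned}
$$

## 4 Optimal Design of Reduced Quantum Filters

The design problem is the following.

*Problem 4.1:* Find the infimum $\mathcal E_m$ of the worst-case error over all filters of dimension at most $m$, and a filter that attains it.

For integers $1\le k,q\le n$, define
$$
d_k(q)=\begin{cases}2nk-k^2-1-(q-1)^2,& q<k,\\ 2q(n-q),& q\ge k,\end{cases}
\qquad
q_k(m)=\min\{q:\ d_k(q)\le m\}. \tag{7}
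$$
The minimum exists because $d_k(n)=0$.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, $\eta=1$, and $\rho_0$ has rank $k$. Then, for every $T>0$ and $m\ge0$,*
$$
\mathcal E_m=1-\frac1{q_k(m)} .
$$
*Put $q=q_k(m)$ and $dZ=K\,dt+L\circ dY_t$. The following filter, written in Stratonovich form, has dimension $d_k(q)$ and is optimal.*

*If $q\ge k$, take a projection $P_0$ of rank $q$ whose range contains that of $\rho_0$. Use the readout $\hat\rho=P/q$, where*
$$
dP=P^\perp\,dZ\,P+P\,dZ^\dagger P^\perp. \tag{8}
$$

*If $q<k$, take a projection $P_0$ of rank $q-1$ whose range lies in that of $\rho_0$, and let $\sigma_0$ be the normalization of $P_0^\perp\rho_0P_0^\perp$. Use the readout $\hat\rho=(P+\sigma)/q$, where $P$ obeys (8) and*
$$
d\sigma=dB\,\sigma+\sigma\,dB^\dagger-\operatorname{Tr}(dB\,\sigma+\sigma\,dB^\dagger)\,\sigma,\qquad dB=P^\perp dZ-P\,dZ^\dagger. \tag{9}
$$

*In both cases, for every input and also almost surely, one has at all times*
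$$
\|\rho_t-\hat\rho_t\|_F^2\le1-1/q,\qquad \rho_t\le q\,\hat\rho_t . \tag{10}
$$

*Proof.* *Step 1: the lower bound.* We prove the following statement for any $\eta$ and any filter of dimension at most $m$:
$$
\text{if a state of rank }k\text{ is confusable, then }q^*\ge q_k(m). \tag{11}
$$
Apply Theorem 3.1 to that state. This gives a confusable set $A$ whose stabilizer has Lie algebra $\mathfrak h$, with $\dim\mathfrak h\ge2n^2-m$. Let $E$ be the span of the ranges of the states in $A$, and let $N=\dim E\ge k$.

The subspace $E$ is $\mathfrak h$-invariant. Restriction maps $\mathfrak h$ onto a subalgebra $\mathfrak h_E\subset\mathfrak{gl}(E)$, with kernel of dimension at most $2n(n-N)$. Hence
$$
m\ge2nN-\dim\mathfrak h_E. \tag{12}
$$
Let $\tau=\tau(A)$, computed on $E$. Elements of $GL(E)$ extend to $G$, so Lemma 3.1(i) and (ii) give $q^*\ge\tau$. It remains to show that $d_k(\tau)\le m$.

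If $\tau=N$, then $\tau\ge k$, and (12) gives $m\ge2nN-2N^2=d_k(\tau)$.

If $\tau<N$, then (6) and (12) give
$$m\ge2nN-N^2-1-(\tau-1)^2.$$
The right side increases with $N$ for $N\le n$. When $\tau<k$, replacing $N$ by $k$ gives $m\ge d_k(\tau)$. When $\tau\ge k$, replacing $N$ by $\tau$ gives $m\ge2\tau(n-\tau)+2(\tau-1)\ge d_k(\tau)$. This proves (11).

For $\eta=1$, the confusable state $\rho^0_T$ has rank $k$. Now (4) and (11) give $\mathcal E_m\ge1-1/q_k(m)$.

*Step 2: the filter for $q\ge k$.* The projections of rank $q$ form a manifold of dimension $2q(n-q)$, on which $G$ acts through their ranges. Equation (8) is the infinitesimal form of this action. Its solution therefore exists for all time and is the projection onto $V_t\operatorname{ran}P_0$, with $V_t$ as in (5).

This subspace contains the range of $\rho_t$. Hence $\rho_t\le P_t$ and
$$\|\rho_t-P_t/q\|_F^2=\operatorname{Tr}\rho_t^2-1/q\le1-1/q.$$

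*Step 3: the filter for $q<k$.* Put $r=q-1$. Let $M$ consist of the pairs $(P,\sigma)$ in which $P$ is a projection of rank $r$, $\sigma$ is a state of rank $k-r$, and $P\sigma=0$. The states of rank $j$ on $\mathbb C^N$ form a manifold of dimension $2Nj-j^2-1$. Therefore
$$
\dim M=2r(n-r)+2(n-r)(k-r)-(k-r)^2-1=d_k(q).
$$
Let $S\in G$ send $(P,\sigma)$ to $(P',\sigma')$, where $P'$ projects onto $S\operatorname{ran}P$ and $\sigma'$ is the normalization of $P'^\perp S\sigma S^\dagger P'^\perp$. The map $P'^\perp S=P'^\perp SP^\perp$ is an isomorphism from $\operatorname{ran}P^\perp$ onto $\operatorname{ran}P'^\perp$, so this defines a smooth action of $G$ on $M$.

Differentiating the action at $S=I$ gives (8) and (9). The solution is thus the image of $(P_0,\sigma_0)$ under $V_t$, and it exists for all time. Since $P_t^\perp V_t=P_t^\perp V_tP_0^\perp$, we have, dropping the time index,
$$P^\perp\rho P^\perp=w\sigma,\qquad \operatorname{Tr}(P\rho P)=1-w$$
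for some $w\in(0,1]$.

If $q=1$, then $P=0$ and $\hat\rho=\rho$. Let $q\ge2$, and put $s=\operatorname{Tr}\sigma^2$ and $\beta=1-w+ws\le1$. Then
$$\operatorname{Tr}(\rho\hat\rho)=\beta/q,\qquad\|\hat\rho\|_F^2=(q-1+s)/q^2\le1/q.$$
Write $\rho=\rho^{1/2}P\rho^{1/2}+\rho^{1/2}P^\perp\rho^{1/2}$. The two terms have the same nonzero eigenvalues as $P\rho P$ and $w\sigma$, so
$$\|\rho\|_F\le(1-w)+w\sqrt s\le\sqrt\beta.$$
It follows that
$$\|\rho-\hat\rho\|_F^2\le\beta(1-2/q)+1/q\le1-1/q.$$
Finally, for every vector $x$, the triangle and Cauchy–Schwarz inequalities give
$$
\|\rho^{1/2}x\|\le\sqrt{1-w}\,\|Px\|+\sqrt w\,\|\sigma^{1/2}x\|\le\big(x^\dagger(P+\sigma)x\big)^{1/2}.
$$
Thus $\rho\le q\hat\rho$, which completes the proof. ∎

**Remark 4.1.** Theorem 4.1 also identifies an optimal submanifold for this criterion. For $q\ge k$ it consists of the normalized projections of rank $q$. For $q<k$ it consists of the states of rank $k$ in which the eigenvalue $1/q$ has multiplicity exactly $q-1$. In the second case the estimate keeps the rank of the true state and has a flat top of the spectrum. Neither submanifold depends on $H$, $L$ or $T$.

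**Remark 4.2.** For $q<k$ one has $d_k(q)\ge d_k(k-1)=2k(n-k)+4k-5$. Together with (7), this shows that $d_k(q)\ge2n-2$ whenever $q<n$. Hence $q_k(m)=n$ for every $k$ when $m<2n-2$. It also shows that $q_n(m)=n$ when $m<4n-5$.

We now turn to imperfect detection.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds and $0<\eta<1$. Let $\rho_0$ and $T>0$ be arbitrary. If $m\ge n^2-1$, then $\mathcal E_m=0$. If $m<n^2-1$, then*
$$
1-\frac2n\;<\;1-\frac1{\max\{\lfloor n/2\rfloor+1,\ q_n(m)\}}\;\le\;\mathcal E_m\;\le\;1-\frac1n .
$$
*In particular, $\mathcal E_m=1-1/n$ for $m<4n-5$.*

*Proof.* The process $\theta=\bar\rho/\|\bar\rho\|_F$ obeys a smooth equation on the unit sphere of $\mathbb A$. With the readout $|\theta|/\operatorname{Tr}|\theta|$, it is an exact filter of dimension $n^2-1$. The constant estimate gives the upper bound $1-1/n$. For the lower bound, fix a filter of dimension at most $m\le n^2-2$.

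*Step 1: unobserved noise can be amplified.* We claim that, for orthonormal vectors $a,b$, the map
$$
\Lambda_{ab}(\rho)=\rho+(b^\dagger\rho b)\,aa^\dagger
$$
is instantaneous.

Since $L$ is nonscalar, there is a vector $z$ such that $z$ and $Lz$ are independent. Choose $R\in G$ with $Rz=b$ and $RLz=a$. Let $D_\lambda$ multiply $a$ by $\lambda$, multiply $b$ by $\lambda^{-1}$, and fix their orthogonal complement. For $S=D_\lambda R$ and $\lambda\to\infty$,
$$SLS^{-1}=\lambda^2ab^\dagger+O(\lambda),\qquad SKS^{-1}=O(\lambda^2).$$
Take $\delta=\lambda^{-4}/(1-\eta)$. Then
$$
\mathcal A_Se^{\delta\mathcal K}\mathcal A_{S^{-1}}
=\exp\big(\delta\mathcal Z_{SKS^{-1}}+\lambda^{-4}\mathcal A_{SLS^{-1}}\big)
\longrightarrow\exp(\mathcal A_{ab^\dagger})=\Lambda_{ab}.
$$
By Assumption 2.1, the left side is a limit of positive multiples of propagators of duration less than $2\delta$. Since $\delta\to0$, the claim follows.

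*Step 2: enlarging supports.* Let $x_1x_1^\dagger,\dots,x_qx_q^\dagger$ be confusable orthogonal pure states. Take any orthogonal decomposition $\mathbb C^n=E_1\oplus\dots\oplus E_q$ with $x_i\in E_i$, and let $P_i$ project onto $E_i$.

For each $i$, apply the maps $\Lambda_{ax_i}$ as $a$ runs through an orthonormal basis of $E_i\cap x_i^\perp$. These maps send $x_ix_i^\dagger$ to $P_i$ and fix every state supported in $E_i^\perp$. By Lemma 3.1(ii), the states
$$\pi_i=P_i/\dim E_i,\qquad i=1,\dots,q,$$
form a confusable set. Some pure state is confusable by Lemma 3.1(iii) and (11), so the case $q=1$ shows that $I/n$ is confusable. Now (11) gives $q^*\ge q_n(m)$.

*Step 3: one more orthogonal state.* Suppose that $q=q^*\le n/2$. In Step 2 we may then choose $\dim E_i\ge2$ for every $i$. Apply Theorem 3.1 to $\{\pi_1,\dots,\pi_q\}$. The stabilizer of the resulting closed set $A$ has dimension at least $2n^2-m\ge n^2+2$.

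The ranges of the $\pi_i$ span $\mathbb C^n$. As in the proof of Lemma 3.3, Lemma 3.2 shows that $A$ contains a pure state $xx^\dagger$. Choose unit vectors $y_i\in E_i\cap x^\perp$, and put
$$S_\epsilon=\sum_{i=1}^q y_iy_i^\dagger+\epsilon I.$$
Then $S_\epsilon\cdot xx^\dagger=xx^\dagger$, and $S_\epsilon\cdot\pi_i\to y_iy_i^\dagger$ as $\epsilon\downarrow0$. By Lemma 3.1, these $q+1$ orthogonal pure states are confusable. This contradicts the definition of $q^*$.

Hence $q^*\ge\lfloor n/2\rfloor+1$, and (4) gives the lower bound. The last assertion follows from Remark 4.2. ∎

These conclusions do not depend on the choice of the Hilbert–Schmidt norm. Let $\operatorname{Fid}(\rho,\sigma)=(\operatorname{Tr}\sqrt{\rho^{1/2}\sigma\rho^{1/2}})^2$, and let $D(\rho\|\sigma)$ be the relative entropy in bits.

**Corollary 4.1.** *In the setting of Theorem 4.1, the best worst-case fidelity is $1/q_k(m)$ and the least worst-case relative entropy is $\log_2q_k(m)$. The filter of that theorem attains both. In the setting of Theorem 4.2, every filter of dimension $m<n^2-1$ has worst-case relative entropy greater than $\log_2n-1$, whereas the constant estimate guarantees $\log_2n$.*

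*Proof.* Any estimate has fidelity at most $1/q^*$ with one of $q^*$ orthogonal pure states. The bounds for arbitrary filters now follow from Lemma 3.1(iv), uniform continuity of the fidelity, and $D\ge-\log_2\operatorname{Fid}$. Conversely, $\rho\le q\hat\rho$ implies $\operatorname{Fid}\ge1/q$ and $D\le\log_2q$, by operator monotonicity of the square root and the logarithm. ∎

Tracking a single observable is no easier.

**Corollary 4.2.** *Suppose that Assumption 2.1 holds. Let $m<2nk-k^2-1$ if $\eta=1$, where $k=\operatorname{rank}\rho_0$, and let $m<n^2-1$ if $\eta<1$. For every filter of dimension $m$, every observable $O$, and every function $\phi:M\to\mathbb R$,*
$$
\sup_u\big|\operatorname{Tr}(O\rho_T^u)-\phi(\theta_T^u)\big|\ge\tfrac12\big(\lambda_{\max}(O)-\lambda_{\min}(O)\big).
$$
*A constant function attains this bound.*

*Proof.* The proofs above give $q^*\ge2$. By Lemma 3.1(ii), every pair of orthogonal pure states is then confusable. Apply Lemma 3.1(iv) to eigenstates for the two extreme eigenvalues of $O$. The midpoint of these eigenvalues attains the bound. ∎

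For compact filters, large errors also occur on typical records.

**Corollary 4.3.** *Suppose that Assumption 2.1 holds, $M$ is compact of dimension $m$, and $f,g$ do not depend on time. Take $q=n$ if $m<2n-2$, or take $q=\lfloor n/2\rfloor+1$ if $\eta<1$ and $m<n^2-1$. For every $\epsilon>0$ there is $p>0$ such that, almost surely under the physical law,*
$$
\liminf_{J\to\infty}\frac1J\,\#\Big\{1\le j\le J:\ \|\rho_j-\hat\rho(\theta_j)\|_F^2>1-\frac1q-\epsilon\Big\}\ge p .
$$

*Proof.* Under the physical law, $dY_t=\sqrt\eta\operatorname{Tr}((L+L^\dagger)\rho_t)dt+dW_t$ for a Wiener process $W$. Thus $(\rho_t,\theta_t)$ is a Feller process on the compact space $\mathbb D\times M$. Let $U$ be the open set on which the error exceeds $1-1/q-\epsilon$.

Use Theorems 4.1 and 4.2 with $T=1$, together with Remarks 2.1 and 4.2. From every initial point, the probability of being in $U$ at time $1$ is positive. This probability is lower semicontinuous in the initial point, so it is bounded below by some $p>0$.

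Each event $\{(\rho_j,\theta_j)\in U\}$ therefore has conditional probability at least $p$, given the past up to time $j-1$. The strong law for bounded martingale differences completes the proof. ∎

## 5 Comparison Study

Consider a four-level system with $L=\operatorname{diag}(0,1,3,7)$ and with every entry of $H$ equal to $1$. It satisfies Theorem 2.1(b). For perfect detection, Theorem 4.1 gives the following dimensions $m$ for each value of the optimal error.

| Rank of $\rho_0$ | $\mathcal E_m=3/4$ | $\mathcal E_m=2/3$ | $\mathcal E_m=1/2$ | $\mathcal E_m=0$ |
|---|---|---|---|---|
| 1 | 0–5 | none | none | $\ge6$ |
| 2 | 0–5 | 6–7 | 8–10 | $\ge11$ |
| 3 | 0–5 | 6–12 | 13 | $\ge14$ |
| 4 | 0–10 | 11–13 | 14 | $\ge15$ |

The value $3/4$ is attained by ignoring the record. Take $\rho_0=\operatorname{diag}(1,1,3,3)/8$, the initial state used by Gao et al. (2020). On the present system, any smooth projection filter with four parameters either breaks down on some input or has worst-case error at least $3/4$. This holds for every choice of submanifold, metric and Taylor order. The first improvement requires eleven equations, and it is achieved by (8) and (9) with $q=3$.

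For $\eta<1$ and any initial state, the optimal error is $3/4$ for $m\le10$. It lies in $[2/3,3/4]$ for $11\le m\le14$, and it is zero for $m\ge15$.

These results are consistent with the good simulated performance reported by Gao et al. (2020). In their example the state $|1\rangle\langle1|$ is fixed by every record, so Assumption 2.1 fails. Moreover, a short simulation need not contain the records that cause large errors.

## 6 Conclusions

For generic systems with one perfectly detected homodyne channel, we have found the least worst-case error of a smooth, everywhere solvable filter of each dimension, together with an optimal filter. For imperfect detection, we have shown that any reduction of the $n^2-1$ equations improves the relative entropy guarantee of the constant estimate by less than one bit. Three problems remain open: i) the exact value of $\mathcal E_m$ for $\eta<1$ and $4n-5\le m<n^2-1$; ii) quantitative bounds on the frequency in Corollary 4.3, and hence on the mean square error; and iii) optimal filters for systems that violate Assumption 2.1.

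## Appendix

**Proof of Theorem 2.1.** The method is that of Jurdjevic & Kupka (1981). We must also keep track of elapsed time and of the term $(1-\eta)\mathcal A_L$. Matrix units are denoted by $E_{ab}$.

*Step 1: two sets of generators.* The matrices $S$ for which both $\mathcal A_S$ and $\mathcal A_{S^{-1}}$ are instantaneous form a closed subgroup of $G$. Its Lie algebra $\mathfrak e$ contains $\mathbb CI$, and it contains $L$ by (3). Since $G$ is connected, it suffices to prove that $\mathfrak e=\mathfrak{gl}(n,\mathbb C)$.

Let $\mathfrak w$ be the set of matrices $B$ such that $\mathcal A_{e^{tB}}$ is instantaneous for all $t\ge0$. By the Lie–Trotter formula, $\mathfrak w$ is a convex cone, and $\mathfrak w\cap(-\mathfrak w)=\mathfrak e$. If $B\in\mathfrak w$ is similar to a skew-Hermitian matrix, then each $e^{-tB}$ is a limit of matrices $e^{t_jB}$ with $t_j>0$. Hence such a $B$ lies in $\mathfrak e$.

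*Step 2: amplification.* Let $X\in\mathfrak e$, and assume that $X=L$ or $\eta=1$. Let $K'\in K+\mathfrak e$. We claim that, for real $s_j$ and positive $\delta_j\to0$,
$$
\delta_j\,e^{s_jX}K'e^{-s_jX}\to B\quad\Longrightarrow\quad B\in\mathfrak w. \tag{13}
$$
By the Lie–Trotter formula, $\exp(\delta(\mathcal K+\mathcal Z_{K'-K}))$ is a limit of positive multiples of propagators of duration less than $2\delta$. The same holds for its conjugate by $\mathcal A_{e^{sX}}$, which equals
$$\exp\big(\delta\,\mathcal Z_{e^{sX}K'e^{-sX}}+\delta(1-\eta)\mathcal A_L\big).$$
For fixed $t>0$, take $s=s_j$ and $\delta=t\delta_j$. These maps converge to $\mathcal A_{e^{tB}}$, which proves (13).

*Step 3: case (a).* Work in an eigenbasis of $L$. Treat the pairs $(a,b)$ with $\mu=\operatorname{Re}(\lambda_a-\lambda_b)>0$ in decreasing order of $\mu$. We show inductively that $\mathbb CE_{ab}$ and $\mathbb CE_{ba}$ lie in $\mathfrak e$.

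Let $K'\in K+\mathfrak e$ be obtained by deleting the entries already treated. Since $\operatorname{Im}(\lambda_a-\lambda_b)\ne0$, we may choose $s_j\to+\infty$ so that $e^{\mathrm is_j\operatorname{Im}(\lambda_a-\lambda_b)}$ equals any prescribed phase $\omega$. With $\delta_j=e^{-\mu|s_j|}$, (13) gives $\omega K_{ab}E_{ab}\in\mathfrak w$. Hence $\mathbb CE_{ab}\subset\mathfrak e$. Taking $s_j\to-\infty$ gives $\mathbb CE_{ba}\subset\mathfrak e$. These subspaces generate $\mathfrak{sl}(n,\mathbb C)$, which proves case (a).

*Step 4: Hermitian generators.* Let $X$ in Step 2 be Hermitian and commute with $K+K^\dagger$. Decompose $K=\sum_\mu K_\mu$, where $[X,K_\mu]=\mu K_\mu$. For $\mu\neq0$ we have $K_{-\mu}=-K_\mu^\dagger$. We claim that
$$
K_\mu\in\mathfrak e\qquad(\mu\ne0). \tag{14}
$$
Use downward induction on $\mu>0$. Apply (13) with $K'=\sum_{|\nu|\le\mu}K_\nu$, $s_j\to\pm\infty$ and $\delta_j=e^{-\mu|s_j|}$. This gives $K_{\pm\mu}\in\mathfrak w$.

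For $c>0$, the matrix $cK_\mu+c^{-1}K_{-\mu}$ lies in $\mathfrak w$. It is conjugate by some $e^{sX}$ to the skew-Hermitian matrix $K_\mu+K_{-\mu}$, so it lies in $\mathfrak e$ by Step 1. Using two values of $c$ proves (14).

*Step 5: case (b).* Here $K+K^\dagger=-(1+\eta)L^2$. Applying (14) with $X=L$ gives $\mathrm iH_{ab}E_{ab}\in\mathfrak e$ for all $a\ne b$. Thus $\mathfrak e+\mathrm i\mathfrak e=\mathfrak{gl}(n,\mathbb C)$, and $\mathfrak e\cap\mathrm i\mathfrak e$ is a complex ideal of this algebra.

Both $\mathrm iH_{13}E_{13}$ and the commutator $-H_{12}H_{23}E_{13}$ lie in $\mathfrak e$. They are independent over $\mathbb R$, because $\operatorname{Re}(H_{12}H_{23}H_{31})\ne0$. The ideal therefore contains $E_{13}$, and hence all of $\mathfrak{sl}(n,\mathbb C)$.

*Step 6: case (c).* Now $K+K^\dagger$ is scalar. For every Hermitian $X\in\mathfrak e$, (14) shows that
$$\mathrm i[H,X]=[X,K]=\sum_\mu\mu K_\mu\in\mathfrak e.$$
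This matrix is again Hermitian. Hence $L_j=(\operatorname{ad}\mathrm iH)^jL$ lies in $\mathfrak e$ for every $j\ge0$.

Let $\mathfrak l$ be the real Lie algebra generated by $L$ and $\mathrm iH$. Its complex span is $\mathfrak{sl}(n,\mathbb C)$, so the ideal $\mathfrak l\cap\mathrm i\mathfrak l$ is either zero or all of $\mathfrak{sl}(n,\mathbb C)$. In the first case $\mathfrak l$ would be a real form, on which the Killing form $2n\operatorname{Tr}(XX')$ is real. This is impossible, since $\operatorname{Tr}(\mathrm iHL)\notin\mathbb R$. Thus $\mathfrak l=\mathfrak{sl}(n,\mathbb C)$.

The real algebra generated by the $L_j$ is normalized by $L$ and $\mathrm iH$. It is therefore a nonzero ideal of the simple algebra $\mathfrak l$, and so $\mathfrak l\subset\mathfrak e$.

*Step 7: genericity.* The eigenvalue conditions in (a) exclude finitely many nontrivial real linear relations among the eigenvalues, so they hold for almost every $L$. For each such $L$, every off-diagonal entry $K_{ab}$ is a nonconstant real-affine function of $H$, and is therefore nonzero for almost every $H$. The same argument applies to (b), whose last condition excludes the zero set of a nonzero real polynomial in $H$. ∎

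**Proof of Lemma 3.2.** Suppose that no such $X$ exists. We show that $\dim\mathfrak h\le N^2+1$. We use the Levi decomposition, Weyl's complete reducibility theorem and the theorem of the highest weight (Knapp, 2002). We also use the standard consequence of Lie's theorem that the radical acts by scalars in every irreducible complex representation.

Write $\mathfrak h=\mathfrak s\oplus\mathfrak r$ as a vector space, with $\mathfrak s$ semisimple and $\mathfrak r$ the radical. Take a composition series
$$0=F_0\subset F_1\subset\dots\subset F_\ell=\mathbb C^N$$
of complex $\mathfrak h$-invariant subspaces, and put $n_i=\dim F_i/F_{i-1}$. The radical acts by scalars on each factor, so each factor is irreducible under $\mathfrak s$. As an $\mathfrak s$-module, $\mathbb C^N$ is the direct sum of these factors.

*Step 1: the radical.* The matrices that preserve the series and are scalar on each factor form a real vector space of dimension $2\ell+N^2-\sum_i n_i^2$. This space contains $\mathfrak r$. For a fixed nonzero $x\in F_1$, it also contains the subspace $\{xy^\dagger:y\perp F_1\}$, whose real dimension is $2(N-n_1)\ge2(\ell-1)$.

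A nonzero element $X$ of this subspace satisfies $e^{tX}=I+tX$, which has a normalized limit of rank one. So the subspace meets $\mathfrak r$ only at zero, and
$$
\dim\mathfrak r\le N^2-\sum_i n_i^2+2. \tag{15}
$$

*Step 2: the semisimple part.* Let $\mathfrak s_j$ be the simple ideals of $\mathfrak s$, and let $\nu_j\ge1$ be the number of factors on which $\mathfrak s_j$ acts nontrivially. Let $c_i$ be the sum of $\dim\mathfrak s_j/\nu_j$ over the ideals that act nontrivially on the $i$th factor. Then $\dim\mathfrak s=\sum_i c_i$. We claim that
$$
c_i\le n_i^2-1. \tag{16}
$$
This is clear if no ideal acts on the factor. There are three other cases.

*At least two ideals act.* Divide them into two nonempty groups. The factor is then a tensor product $\mathbb C^a\otimes\mathbb C^b$ with $a,b\ge2$, and the sums of the two groups embed in $\mathfrak{sl}(a,\mathbb C)$ and $\mathfrak{sl}(b,\mathbb C)$. Since $(a^2-2)(b^2-2)\ge1$,
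$$c_i\le2(a^2-1)+2(b^2-1)\le a^2b^2-1=n_i^2-1.$$

*Exactly one ideal $\mathfrak s_j$ acts, and $\nu_j\ge2$.* This ideal embeds in $\mathfrak{sl}(n_i,\mathbb C)$, which has dimension $2(n_i^2-1)$. Hence (16) holds.

*Exactly one ideal $\mathfrak s_j$ acts, and $\nu_j=1$.* Suppose that (16) fails. The image $\mathfrak s'$ of $\mathfrak s_j$ then has more than half the dimension of $\mathfrak{sl}(n_i,\mathbb C)$, so $\mathfrak s'\cap\mathrm i\mathfrak s'$ is a nonzero ideal of $\mathfrak s'$. By simplicity, $\mathfrak s'=\mathrm i\mathfrak s'$. Thus $\mathfrak s'$ is a complex simple Lie algebra acting irreducibly.

Choose the element of a Cartan subalgebra of $\mathfrak s'$ on which every simple root takes the value $1$. It is diagonalizable with real eigenvalues. Its largest eigenvalue is simple by the theorem of the highest weight, and is positive because the element is nonzero and traceless. Its preimage $X\in\mathfrak s_j$ acts as zero on all the other summands. Hence $e^{tX}$ has a normalized limit of rank one, a contradiction. This proves (16).

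Adding (15) to the inequalities (16) gives $\dim\mathfrak h\le N^2+2-\ell\le N^2+1$. ∎

## References

Amini N. H. & Gough J. E. (2018). The estimation Lie algebra associated with quantum filters. arXiv:1804.10575.

Armstrong J., Brigo D. & Rossi Ferrucci E. (2019). Optimal approximation of SDEs on submanifolds: the Itô-vector and Itô-jet projections. *Proceedings of the London Mathematical Society*, 119, 176–213.

Belavkin V. P. (1992). Quantum stochastic calculus and quantum nonlinear filtering. *Journal of Multivariate Analysis*, 42, 171–201.

Bouten L., van Handel R. & James M. R. (2007). An introduction to quantum filtering. *SIAM Journal on Control and Optimization*, 46, 2199–2241.

Brigo D., Hanzon B. & LeGland F. (1998). A differential geometric approach to nonlinear filtering: the projection filter. *IEEE Transactions on Automatic Control*, 43, 247–252.

Brockett R. W. (1972). System theory on group manifolds and coset spaces. *SIAM Journal on Control*, 10, 265–284.

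DeVore R. A., Howard R. & Micchelli C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 469–478.

Emerson J. (2026). Finite realizations and effective memory in nonlinear quantum filtering. arXiv:2609.09663.

Gao Q., Zhang G. & Petersen I. R. (2019). An exponential quantum projection filter for open quantum systems. *Automatica*, 99, 59–68.

Gao Q., Zhang G. & Petersen I. R. (2020). An improved quantum projection filter. *Automatica*, 112, 108716. arXiv:1909.13524.

Grigoletto T., Pellegrini C. & Ticozzi F. (2025). Quantum model reduction for continuous-time quantum filters. arXiv:2501.13885.

Hurewicz W. & Wallman H. (1941). *Dimension Theory.* Princeton: Princeton University Press.

Jurdjevic V. & Kupka I. (1981). Control systems on semi-simple Lie groups and their homogeneous spaces. *Annales de l'Institut Fourier*, 31(4), 151–179.

Knapp A. W. (2002). *Lie Groups Beyond an Introduction, 2nd ed.* Boston: Birkhäuser.

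Ramadan I., Amini N. H. & Mason P. (2023). Exact solution and projection filters for open quantum systems subject to imperfect measurements. arXiv:2311.15015.

Sarlette A., Elouard C. & Rouchon P. (2025). Confinement to deterministic manifolds and low-dimensional solution formulas for continuously measured quantum systems. arXiv:2503.08296.

Stroock D. W. & Varadhan S. R. S. (1972). On the support of diffusion processes with applications to the strong maximum principle. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 3, 333–359.

van Handel R. & Mabuchi H. (2005). Quantum projection filter for a highly nonlinear model in cavity QED. *Journal of Optics B: Quantum and Semiclassical Optics*, 7, S226–S236.
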